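# Kinked gauges: what does it cost to minimize without separators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steepest descent direction with respect to a smooth convex body determines a separator of the strict lower level set. If the body has kinks, it need not. We determine the cost of this loss in fixed dimension $n$, counting only the queries of algorithms that see steepest descent directions and nothing else. The functions have a Lipschitz gradient, with a known constant, and a minimizer in a known ball. For every convex body with the origin in its interior, $O(\log^n(1/\varepsilon))$ queries suffice to minimize a convex function within $\varepsilon$. For a quasiconvex function, as many queries suffice to visit a point with gradient norm at most $\varepsilon$. For every polytope this order is optimal, even for randomized algorithms. For convex minimization, smooth bodies give the exponent $1$, and cylinders give every integer exponent between $1$ and $n$.

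**Mathematics Subject Classification (2020):** 90C60, 90C25, 90C26, 52A41.

**Keywords:** Quasiconvex minimization, separation, gauge, oracle complexity.

## 1. Introduction

Cutting plane methods need only the direction of a normal to a lower level set. In fixed dimension, $O(\log(1/\varepsilon))$ such normals suffice to minimize a convex function within $\varepsilon$, [11, 12]. Frenk, Gromicho and Zhang, [4], obtain a normal by minimizing the directional derivative over a convex body $\mathcal C$. If the gauge of $\mathcal C$ is differentiable at an optimal direction of strict descent, then minus its gradient is a *separator*, [4, Corollary 5.3]. They also recommend choosing $\mathcal C$ so that this auxiliary problem is easy, and the obvious easy choices are polytopes. At a kink, however, the optimal direction specifies a whole cone of candidates, some of which do not separate, [4, Figure 5]. This raises the question whether one can still minimize quickly from the optimal directions alone.

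We show that one can, and that for every polytope in $\mathbb R^n$ the logarithm must be replaced by exactly its $n$th power. The result concerns convex functions with Lipschitz gradient and algorithms that have no access to function values. The upper bound holds for every body, and needs only that the directions make an angle bounded away from $\pi/2$ with the negative gradient. It extends to quasiconvex functions if the aim is to visit an almost stationary point. Such a change of aim is natural in view of the "bad" points of [4].

For the cube, the optimal directions reveal the signs of the partial derivatives, and the upper bound follows from the familiar method of nested bisection. A planar method of this kind is described in [9, Appendix G]. For a simplex or a cross-polytope these signs are not available. Our algorithm bisects homology classes instead. Bisection by topological degree is an old idea, [8], but for general vector fields no polylogarithmic bound is possible, [6]. Here quasiconvexity bounds the number of classes that have to be followed.

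As for lower bounds, signs of directional derivatives suffice for fast ellipsoid methods when the test directions may be chosen adaptively, [7], and the bounds for binary oracles in [1] concern the dependence on the dimension. The closest result we know is the $\log^2$ lower bound of [2] for Tarski fixed points in a planar grid. We borrow from it the idea of a hidden curve that must be found again and again. For Tarski's problem nested bisection is not optimal in dimension three, [3], whereas for our problem its order is optimal in every dimension. The main difficulty is that the positions at which the answers change could reveal the gradient to high precision. We prevent this by an infimal convolution with a zonotope.

## 2. Direction oracles

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for an open ball. Logarithms are natural unless a base is shown. Let $\mathcal Q_n$ be the class of differentiable quasiconvex functions $f:\mathbb R^n\to\mathbb R$ that have a $1$-Lipschitz gradient and a minimizer in the closed unit ball. Let $\mathcal F_n$ consist of its convex members. Other radii and Lipschitz constants reduce to these by scaling.

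Let $\mathcal C$ be compact and convex with $0\in\operatorname{int}\mathcal C$. The solution set of problem $(S)$ of [4] is
$$\mathcal S(x):=\operatorname{argmin}\{\langle\nabla f(x),d\rangle:d\in\mathcal C\}.$$

**Definition 2.1.** The *$\mathcal C$-oracle* answers a query $x\in\mathbb R^n$ with the set $\mathcal S(x)$. We denote by $N_{\mathcal C}(\varepsilon)$ the least number of queries with which a deterministic algorithm can output, for every $f\in\mathcal F_n$, a point $x$ with $f(x)-\min f\le\varepsilon$.

Neither $f(x)$ nor the optimal value of $(S)$ is reported. Computation between queries is free, and we make no claim about running time.

**Definition 2.2.** Let $0<c\le1$. A unit vector $d$ is a *$c$-descent direction* at $x$ if $\langle\nabla f(x),d\rangle\le-c\|\nabla f(x)\|$. A *$c$-descent oracle* returns an arbitrary such vector.

**Lemma 2.3.** *If $\overline B(0,a)\subseteq\mathcal C\subseteq\overline B(0,b)$, then the $\mathcal C$-oracle provides an $(a/b)$-descent oracle.*

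*Proof.* The set $\mathcal S(x)$ contains some $d\ne0$. It satisfies $\langle\nabla f(x),d\rangle\le-a\|\nabla f(x)\|$ and $\|d\|\le b$, so we may take $d/\|d\|$. $\square$

## 3. On the points that the answers rule out

Fix $c$ and $\varepsilon$, and consider an algorithm that queries a $c$-descent oracle. At any moment, let $\mathcal V$ be the set of all $g\in\mathcal Q_n$ such that, at every point queried so far, $\|\nabla g\|>\varepsilon$ and the answer is a $c$-descent direction for $g$. The algorithm knows $\mathcal V$. Once $\mathcal V$ is empty, it has queried a point with $\|\nabla f\|\le\varepsilon$ and it stops. We therefore assume that $\mathcal V$ is nonempty.

Write $x\prec E$ if $g(x)<g(y)$ for all $g\in\mathcal V$ and $y\in E$. For $0<\eta<1$, call $x$ an *$\eta$-witness* for $y$ if
$$x\prec B(y,\rho)\quad\text{for some }\rho>\eta\|y-x\|.$$
Necessarily $x\neq y$. Let $U(\eta)$ be the set of points that have an $\eta$-witness. A witness for $y$ also serves for all nearby points, so $U(\eta)$ is open. It grows when $\eta$ decreases or a query is made, and it contains no minimizer of any $g\in\mathcal V$.

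**Lemma 3.1.** *The following statements hold.*

1. *The set $\{x:x\prec E\}$ is convex.*
2. *If $x\prec E$ and $s\ge1$, then $x\prec x+s(E-x)$.*
3. *After a query at $x$ we have $B(x,c\varepsilon/16)\subseteq U(c/5)$.*

*Proof.* The first statement is immediate from quasiconvexity. The second follows from
$$g(x)<g(y)\le\max\{g(x),g(x+s(y-x))\},\qquad y\in E.$$
For the third, let $d$ be the answer and put $r=c\varepsilon/16$. Take $y\in B(x,r)$, $w\in B(y,cr/4)$ and $g\in\mathcal V$, and put $p=\nabla g(x)$. The segment from $y+rd$ to $w$ has length at most $2r$ and lies in $B(x,2r)$. On it, $\|\nabla g-p\|\le c\|p\|/8$. Hence
$$g(w)-g(y+rd)\ge\|p\|(cr-cr/4-cr/4)>0,$$
and $y+rd$ is a $(c/5)$-witness for $y$. $\square$

The next lemma moves all of $U(\eta)$ continuously to points around which a large ball is ruled out. The difficulty is that different witnesses for one point may lie at very different distances from it.

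**Lemma 3.2.** *Put $\eta':=\eta(\eta/4)^n/16$. There is a continuous map $u:U(\eta)\to\overline B(0,1)$ such that*
$$\overline B(y+su(y),\eta's)\subseteq U(\eta')\qquad\text{for all }y\in U(\eta),\ s\ge0.$$

*Proof.* By a partition of unity we choose a continuous $u$ such that $u(y)$ is a convex combination of vectors $(y-x)/\|y-x\|$, with $x$ an $\eta$-witness for $y$. Fix $y$. By Carathéodory's theorem,
$$u(y)=\sum_{i=0}^n\lambda_i\frac{y-x_i}{r_i},\qquad r_i=\|y-x_i\|,\quad r_0\le\dots\le r_n,$$
with witnesses $x_i$ and nonnegative weights of sum one. Since $\sum_i\frac12(\eta/4)^{n-i}<1$, there is a first index $j$ with $\lambda_j\ge\frac12(\eta/4)^{n-j}$. For this index,
$$\sum_{i<j}\lambda_i\le\eta\lambda_j/3,\qquad\eta'\le\eta\lambda_j/8.\tag{3.1}$$
Define
$$\mu=\sum_{i\ge j}\frac{\lambda_i}{r_i},\qquad x=\frac1\mu\sum_{i\ge j}\frac{\lambda_i}{r_i}x_i,\qquad v=\mu(y-x),\qquad t=s+\frac1\mu.$$
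Then $\|v\|\le1$ and $\|u(y)-v\|\le\eta\lambda_j/3$. Part 1 of Lemma 3.1 gives $x\prec B(y,\eta r_j)$. Apply part 2 with the factor $1+s\mu$. Since $r_j\mu\ge\lambda_j$, we obtain
$$x\prec B(y+sv,\eta\lambda_jt),\qquad\|y+sv-x\|\le t.$$
By (3.1), every $w\in\overline B(y+su(y),\eta's)$ is within $\eta\lambda_jt/2$ of $y+sv$. Thus $x\prec B(w,\eta\lambda_jt/2)$ and $\|w-x\|\le3t/2$, so $x$ is an $\eta'$-witness for $w$. $\square$

From now on, cycles and homology groups are reduced and have coefficients in $\mathbb Z/2$.

**Lemma 3.3.** *There is $N=N(\eta,n)$ such that, for all $k$, $z$ and $R$, the map induced by inclusion*
$$\widetilde H_k\big(U(\eta)\cap B(z,R)\big)\to\widetilde H_k\big(U(\eta')\cap B(z,3R)\big)$$
*has rank at most $N$.*

*Proof.* Use the homotopy $y+su(y)$, $0\le s\le R$. In a grid of closed cubes of diameter $\eta'R$, let $X$ be the union of the cubes that meet the final image. By Lemma 3.2, both the homotopy and $X$ lie in $U(\eta')\cap B(z,3R)$. The map therefore factors through $\widetilde H_k(X)$. The number of cubes in $X$ is bounded in terms of $\eta$ and $n$. $\square$

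In particular, $N$ does not depend on the number of queries already made.

## 4. Minimizing without separators

### 4.1. Filling cycles

The algorithm makes cycles bound inside the region that has been ruled out. We regard cubical chains as singular chains by barycentric subdivision.

We use the following case of the acyclic carrier theorem, [10, Section 13]. Assign a nonempty convex set to each cell of a complex, so that the set of a cell contains those of its faces. If two augmentation-preserving chain maps send each cell to a chain in its set, then they are chain homotopic by a homotopy with the same property.

**Lemma 4.1.** *The following assertions hold. All constants may depend on $n$ and $c$, and each procedure is abandoned if $\mathcal V$ becomes empty.*

$(\mathrm F_k)$, $1\le k\le n$. *For every $\eta\in(0,1)$ there are $\hat\eta,M,A>0$ with this property. Given a $(k-1)$-cycle in $U(\eta)\cap B(z,R)$, one can make it bound in $U(\hat\eta)\cap B(z,MR)$ by at most $A\log^k(2+R/\varepsilon)$ queries in $B(z,MR)$.*

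$(\mathrm G_k)$, $0\le k\le n$. *There are $\eta_k,M_k,A_k>0$ with this property. Let $Y$ be a finite complex of grid cubes of side $h$. With at most $A_k\log^k(2+h/\varepsilon)$ queries per cell, all within $M_kh$ of $Y$, one obtains a chain map $\Phi$ from the $k$-skeleton of $Y$ to the singular chains of $U(\eta_k)$. It fixes the vertices, and $\Phi(Q)$ lies in the open $M_kh$-neighborhood of $Q$ for each cell $Q$.*

*Proof.* To obtain $(\mathrm G_0)$ we query the vertices and use Lemma 3.1. Assertions $(\mathrm G_{k-1})$ and $(\mathrm F_k)$ give $(\mathrm G_k)$: for each $k$-cell $Q$, fill the cycle $\Phi(\partial Q)$ and call the filling $\Phi(Q)$. It remains to derive $(\mathrm F_k)$ from $(\mathrm G_{k-1})$. We may assume $\eta\le\min\{\eta_{k-1},c/5\}$.

*Halving a cycle.* Let $Z$ be a $(k-1)$-cycle in $U(\eta)\cap B(w,\rho)$. Lemma 3.2, with $0\le s\le\rho$, moves it inside $U(\eta')\cap B(w,2\rho)$ to a cycle $Z'$ whose closed $\eta'\rho$-neighborhood lies in $U(\eta')$.

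Subdivide $Y=w+[-3\rho,3\rho]^n$ into cubes of side $h$, where $\rho/h$ is a fixed integer so large that
$$(M_{k-1}+\sqrt n)h\le\eta'\rho.\tag{4.1}$$
Apply $(\mathrm G_{k-1})$ to $Y$. Within the union of the cubes that meet it, $Z'$ is homologous to a cubical cycle $Z''$. By (4.1), the $M_{k-1}h$-neighborhoods of these cubes lie in $U(\eta')$. The carrier theorem shows that $Z''$ is homologous there to $\Phi(Z'')$.

Since $Y$ is contractible, $Z''$ is a sum of boundaries of $k$-cells. Hence $Z$ is homologous in $U(\eta')$ to a sum of cycles $\Phi(\partial Q)$. Each of them lies in a ball of radius $\rho/2$ whose center is within $3\sqrt n\rho$ of $w$. Each also lies in $U(\eta_{k-1})\subseteq U(\eta)$, so the parameter $\eta$ has not deteriorated. The step costs $O(\log^{k-1}(2+\rho/\varepsilon))$ queries and takes place in $B(w,4\sqrt n\rho)$.

*Pruning.* Start with a list containing only the given cycle, and repeatedly halve all members of the list. By summing a geometric series, all queries and chains stay in $B(z,6\sqrt nR)$. After each round, retain a maximal subfamily that is linearly independent in
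$$\widetilde H_{k-1}\big(U(\eta')\cap B(z,18\sqrt nR)\big).$$
By Lemma 3.3, at most $N$ cycles are retained. The class of the original cycle stays in their span, because homologies remain valid when $U(\eta')$ grows.

*Finishing.* After $O(\log(2+R/\varepsilon))$ rounds, each retained cycle lies in a ball of radius at most $c\varepsilon/16$. Query the centers of these balls. By Lemma 3.1 the balls then lie in $U(\eta')$. All retained cycles now bound, and so does the original one. The total cost is $O(\log^k(2+R/\varepsilon))$. $\square$

**Theorem 4.2.** *For every $n$ and $0<c\le1$ there are $A$ and $R$ such that the following holds for $0<\varepsilon\le1/2$. A deterministic algorithm makes at most $A\log^n(1/\varepsilon)$ queries to a $c$-descent oracle, all in $B(0,R)$, and for every $f\in\mathcal Q_n$ one of the queried points satisfies $\|\nabla f\|\le\varepsilon$.*

*Proof.* Apply $(\mathrm G_n)$ to $Y=[-2,2]^n$, subdivided with a fixed side $h<1/M_n$. Suppose that some $g\in\mathcal V$ remains, and let $x^*$ be a minimizer of $g$ in the closed unit ball. Then $x^*\notin U(\eta_n)$, so $\Phi(\partial Y)=\partial\Phi(Y)$ bounds in $\mathbb R^n\setminus\{x^*\}$. By the carrier theorem, $\Phi(\partial Y)$ is homologous to $\partial Y$ within distance $M_nh<1$ of $\partial Y$. Thus $\partial Y$ bounds in $\mathbb R^n\setminus\{x^*\}$, which is false. Hence $\mathcal V$ has become empty. $\square$

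### 4.2. Which point should be reported?

Theorem 4.2 does not say which query was the good one, and there are no function values to compare. For convex functions we resolve this by applying the theorem to combinations of the functions consistent with the answers.

**Theorem 4.3.** *For fixed $n$ and $c$, a deterministic algorithm outputs an $\varepsilon$-minimizer of every $f\in\mathcal F_n$ after $O(\log^n(1/\varepsilon))$ queries to a $c$-descent oracle. In particular, $N_{\mathcal C}(\varepsilon)=O(\log^n(1/\varepsilon))$ for every $\mathcal C$.*

*Proof.* Put $R_0=4/c$ and $\pi(x)=\frac12\max\{\|x\|-R_0,0\}^2$. If $\|x\|>R_0$, replace the answer $d$ by the unit vector along $d-2x/\|x\|$. Every $f\in\mathcal F_n$ satisfies $\langle\nabla f(x),x\rangle\ge-\|\nabla f(x)\|$, because it has a minimizer in the closed unit ball. It follows that all the resulting answers are $(c/6)$-descent directions both for $f$ and for $\pi$.

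With these answers, run the algorithm of Theorem 4.2 for the parameter $c/6$ and a tolerance $\tau$, scaled to the radius $R_0+1$ and the Lipschitz constant $2$. Its queries lie in a ball $B(0,R_1)$ independent of $\tau$.

Let $f_1,\dots,f_m\in\mathcal F_n$ be consistent with the original answers and normalized by $\min f_j=0$. For convex weights $\lambda_j$, put $G=\pi+\sum_j\lambda_jf_j$. Since $G(0)\le1/2$, this function has a minimizer in $\overline B(0,R_0+1)$. At each query the direction $d$ used satisfies
$$\langle\nabla G,d\rangle\le-\frac c6\Big(\|\nabla\pi\|+\sum_j\lambda_j\|\nabla f_j\|\Big)\le-\frac c6\|\nabla G\|.$$
The run is therefore a legitimate run for $G$, and some query $x$ has $\|\nabla G(x)\|\le\tau$. At this point the first inequality and convexity give
$$\sum_j\lambda_jf_j(x)\le(R_1+1)\sum_j\lambda_j\|\nabla f_j(x)\|\le6(R_1+1)\tau/c.$$
Choose $\tau$ so that the last number is $\varepsilon$. As the weights were arbitrary, the minimax theorem gives a point of $\overline B(0,R_1)$ at which all $f_j$ are at most $\varepsilon$. By compactness, one point is an $\varepsilon$-minimizer of all consistent functions. We output it. The last assertion follows from Lemma 2.3. $\square$

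## 5. What does a polytope hide?

In this section $\mathcal C$ is a polytope, and constants may depend on it. Let $V$ be the set of normalized differences of distinct vertices, and put
$$\sigma(p):=(\operatorname{sign}\langle p,v\rangle)_{v\in V}.$$
The vector $\sigma(\nabla f(x))$ determines $\mathcal S(x)$. A *cell* is now a nonempty fiber of $\sigma$, and a *flat* is the orthogonal complement of a subset of $V$. Each cell is a convex cone that is open in the flat it spans. We write $\operatorname{Sgn}$ for the subdifferential of the absolute value.

### 5.1. Nested kinks

Put $E_i=\operatorname{span}\{e_{i+1},\dots,e_n\}$. We choose the orthonormal basis so that all $E_i$ are in general position with respect to all flats. For every flat $L$ and $1\le i\le n$ we then have
$$L\cap E_{i-1}\ne\{0\}\ \Longrightarrow\ \dim L\ge i\ \Longrightarrow\ L+E_i=\mathbb R^n.\tag{5.1}$$

**Lemma 5.1.** *There are $0<\theta<1/(4n)$ and $K_0$ with the following property. Let $1\le i\le n$, $s=\pm1$ and $\|a-se_i\|\le\theta$. For $j>i$, let $\|b_j-e_j\|\le\theta$ and $K_j\ge K_0$. Put*
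$$\Pi=a+\sum_{j>i}[-K_j,K_j]\,b_j.$$

1. *We have $\sigma(\Pi)=\sigma(se_i+E_i)$.*
2. *Every $p\in\Pi$ has norm at least $1/2$, and the space $W=\operatorname{span}\{v\in V:|\langle p,v\rangle|\le\theta\|p\|\}$ satisfies $W\cap E_i^\perp=\{0\}$.*

*Proof.* If a cell meets $se_i+E_i$, then by (5.1) it does so transversally. The intersection persists under small perturbations. Since there are finitely many cells, this proves the inclusion $\supseteq$ for small $\theta$ and large $K_0$.

Every $p\in\Pi$ is within $\sqrt n\,\theta\|p_0\|$ of some $p_0\in se_i+E_i$. This gives $\|p\|\ge1/2$. It also shows that, as $\theta\to0$, every limit $\bar p$ of vectors $p/\|p\|$ is a unit vector in $E_{i-1}$ with $s\bar p_i\ge0$, whatever the $K_j$ are.

If the assertion on $W$ failed for arbitrarily small $\theta$, it would fail with one fixed $W$, and a limit $\bar p$ would lie in $W^\perp$. Then (5.1) gives $W^\perp+E_i=\mathbb R^n$, a contradiction.

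Finally, suppose that a cell $D$ meets such sets $\Pi$ for arbitrarily small $\theta$. Then some limit $\bar p$ lies in a cell $D'\subseteq\overline D$. By (5.1), $L=\operatorname{span}D'$ satisfies $L+E_i=\mathbb R^n$. Choose $l\in L\cap(se_i+E_i)$, any $q\in D$, and $l'\in L\cap(q+E_i)$. For small $t>0$,
$$(\bar p+tl-tl')+tq\in D'+D\subseteq D.$$
This point lies in $E_{i-1}$, and its $i$th coordinate has sign $s$. Hence $D$ meets $se_i+E_i$, which proves the inclusion $\subseteq$. $\square$

Fix $K\ge\max\{K_0,6n/\theta\}$. For a small $\delta>0$ define the scales
$$r_0=\delta,\qquad\ell_i=\delta r_{i-1},\qquad\alpha_i=\delta\ell_i^2,\qquad r_i=\delta\alpha_i\qquad(1\le i\le n).$$
Thus $r_n=\delta^{5\cdot2^n-4}$. Let $\beta_i\ge0$ be a smooth function on $\mathbb R^{i-1}$ that vanishes outside $(-1,1)^{i-1}$ and whose integer translates sum to one. With independent random *coefficients* $\xi_{i,k}$, uniform on $[0,1]$, put
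$$g_i(y)=\alpha_i\sum_{k\in\mathbb Z^{i-1},\ \|\ell_ik\|_\infty\le3i}\xi_{i,k}\,\beta_i(y/\ell_i-k).$$
In particular, $g_1$ is a random constant. Each $g_i$ has $C^2$ norm $O(\delta)$. Define
$$\phi_i(x)=x_i-g_i(x_1,\dots,x_{i-1}),\qquad\psi(x)=\sum_{j=1}^n\sqrt{1+x_j^2},\qquad h=\psi+\sum_{i=1}^nK^i|\phi_i|.$$
The $\phi_i$ have exactly one common zero $x^*$, and $\|x^*\|=O(\delta)$.

The *type* of a point $y\in\mathbb R^i$ is the pair $(j,\operatorname{sign}\phi_j(y))$, where $j\le i$ is the largest index with $\phi_j(y)\ne0$. If there is no such index, both the type and its index are $0$. Below, $\delta$ is sufficiently small, and constants depend neither on $\delta$ nor on the coefficients.

**Lemma 5.2.** *The function $h$ is convex and $O(1)$-Lipschitz, and $h(x)\ge h(x^*)+\|x-x^*\|$. The set $\sigma(\partial h(y))$ depends only on the type of $y$.*

*Proof.* The Hessian of $g_i$ is $O(\delta)$. It involves only the first $i-1$ coordinates, and it vanishes unless these are bounded by $3n+1$. Hence the functions $\psi/n\pm K^i\phi_i$ are convex, and so is $h$. Moreover,
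$$\partial h(y)=\nabla\psi(y)+\sum_jK^j\operatorname{Sgn}(\phi_j(y))\nabla\phi_j(y).$$
These sets are uniformly bounded.

At $x^*$ the sum contains a ball about $0$ of radius $K/2$, so $\partial h(x^*)$ contains the closed unit ball. This gives the growth estimate and shows that all values of $\sigma$ occur there.

If $y$ has type $(i,s)$, then $K^{-i}\partial h(y)$ is a union of sets $\Pi$ as in Lemma 5.1. Indeed, we take $b_j=\nabla\phi_j(y)$ and $K_j=K^{j-i}$, and the remaining terms satisfy $\|a-se_i\|\le O(\delta)+3n/K\le\theta$. Thus $\sigma(\partial h(y))=\sigma(se_i+E_i)$. $\square$

### 5.2. Smoothing without revealing more

If $h$ were mollified directly, the positions at which signs change would depend on the sizes of its subgradients. We first move the regions of opposite signs apart. For $r>0$ let
$$Z=\sum_{v\in V}[-v,v],\qquad H(x)=\min_{z\in Z}h(x-rz).$$
The function $H$ is convex and $O(1)$-Lipschitz. The face of $Z$ on which $\langle p,\cdot\rangle$ is maximal is $Z_p=\sum_v\operatorname{Sgn}(\langle p,v\rangle)v$, which depends only on $\sigma(p)$. The conjugate of $H$ is $h^*+r\sum_v|\langle\cdot,v\rangle|$. The sum and inversion rules for subdifferentials, [13, Theorems 23.5 and 23.8], therefore give
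$$p\in\partial H(x)\iff x=y+rz\ \text{ for some }y,z\text{ with }p\in\partial h(y),\ z\in Z_p.\tag{5.2}$$

**Lemma 5.3.** *There is a constant $\gamma>0$, independent of $r$, with the following property. If $p\in\partial H(x)$, $q\in\partial H(\tilde x)$ and $\langle p,v\rangle\langle q,v\rangle<0$ for some $v\in V$, then $\|x-\tilde x\|\ge2\gamma r$.*

*Proof.* Write $x=y+rz$ and $\tilde x=\tilde y+r\tilde z$ as in (5.2), and put $\Delta=\|x-\tilde x\|/r$. A common point of $Z_p$ and $Z_q$ would force
$$\sum_{u\in V}|\langle p+q,u\rangle|=\sum_{u\in V}\big(|\langle p,u\rangle|+|\langle q,u\rangle|\big),$$
which fails because of the term $u=v$. Thus the two faces are disjoint, and $\|z-\tilde z\|$ is at least a positive constant. It suffices to prove $\|z-\tilde z\|=O(\Delta)$.

By symmetry, assume that the index $i$ of the type of $y$ is at least that of $\tilde y$. If $i=0$, then $y=\tilde y$ and we are done. Otherwise $\|p\|\ge1/2$, and Lemma 5.1 applies to the space $W$ associated with $p$.

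Write $z=\sum t_uu$ and $\tilde z=\sum\tilde t_uu$, with $t_u\in\operatorname{Sgn}\langle p,u\rangle$ and $\tilde t_u\in\operatorname{Sgn}\langle q,u\rangle$. Since $\langle p-q,y-\tilde y\rangle\ge0$,
$$\sum_u|t_u-\tilde t_u|\,|\langle p,u\rangle|\le\langle p-q,z-\tilde z\rangle\le\|p-q\|\Delta=O(\Delta).$$
Hence $z-\tilde z$ is within $O(\Delta)$ of $W$. The orthogonal projection $P$ onto $E_i$ is injective on $W$, and only finitely many pairs $(i,W)$ occur. Therefore
$$\|z-\tilde z\|=O\big(\|P(z-\tilde z)\|+\Delta\big).\tag{5.3}$$
For $j>i$ we have $\phi_j(y)=\phi_j(\tilde y)=0$, so $\|P(y-\tilde y)\|=O(\delta)\|y-\tilde y\|$. Consequently
$$\|P(z-\tilde z)\|\le\Delta+O(\delta)\big(\|z-\tilde z\|+\Delta\big).$$
For small $\delta$, substitution in (5.3) finishes the proof. $\square$

An *$i$-probe* at $x\in\mathbb R^i$ returns the types of all points of the cube $x+[-r_i,r_i]^i$. It *hits* if the type $0$ occurs among them.

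**Lemma 5.4.** *To each choice of coefficients one can assign a $C^\infty$ function $f\in\mathcal F_n$ such that $\mathcal S(x)$ is determined by the $n$-probe at $x$, through a rule independent of the coefficients. If this probe does not hit, then both $f(x)-\min f$ and $\|\nabla f(x)\|$ exceed $\delta r_n^2$.*

*Proof.* Let $r$ be a small constant multiple of $r_n$. Let $F$ be the convolution of $H$ with a standard mollifier that is positive exactly on $B(0,\gamma r)$.

Fix $v\in V$. Suppose that $\langle p,v\rangle>0$ for some $p\in\partial H(w)$ with $w\in B(x,\gamma r)$. Then $H(w+tv)>H(w)$ for a small $t>0$, and the same holds at points near $w$. Hence $\langle\nabla H,v\rangle>0$ on a subset of the ball of positive measure. By Lemma 5.3 it is nowhere negative on the ball, so $\langle\nabla F(x),v\rangle>0$. The negative case is symmetric. If neither case occurs, then $\langle\nabla F(x),v\rangle=0$.

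Thus $\sigma(\nabla F(x))$ is determined by the sets $\sigma(\partial H(w))$ with $w\in B(x,\gamma r)$. By (5.2) and Lemma 5.2, these are determined by the types within distance $(|V|+\gamma)r\le r_n$ of $x$.

We have $|F-h|=O(r)$, and so we may also require $|F-h|\le r_n/4$. If the probe does not hit, then $\|x-x^*\|>r_n$, and Lemma 5.2 gives
$$F(x)-F(x^*)\ge\tfrac12\|x-x^*\|,\qquad\|\nabla F(x)\|\ge\tfrac12.$$
In particular, $F$ has a minimizer in the unit ball. Its gradient is $O(1/r_n)$-Lipschitz. We take $f=\kappa r_nF$ with a small constant $\kappa$, and the assertions follow for $\delta<\kappa/2$. $\square$

### 5.3. How many probes are needed?

Put $T=\lfloor\frac14\log_3(1/\delta)\rfloor$. Strategies are understood to be measurable.

**Lemma 5.5.** *For $0\le i\le n$, a deterministic adaptive strategy that makes fewer than $T^i$ $i$-probes hits with probability at most $i\delta^{1/4}$.*

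*Proof.* We first observe that, for $i\ge1$, the type of a point $y\in\mathbb R^i$ with $\|y\|_\infty\ge3i+1$ is nonzero and independent of the coefficients. If $|y_i|\ge1$, the type is $(i,\operatorname{sign}y_i)$. Otherwise $g_i(y_1,\dots,y_{i-1})=0$, and induction applies.

The lemma is trivial for $i=0$, since no probe is made. Let $i\ge1$ and write $x=(x',x_i)$. We call a probe at $x$

- *near* if $|\phi_i(x)|\le2r_i$;
- *fresh* if it is near and $\|x'-y'\|_\infty>4\ell_i$ for every earlier near probe $y$;
- *inner* if $\|x'\|_\infty\le3i-1$.

A probe that is not near returns the constant type $(i,+)$ or $(i,-)$.

*Reduction to level $i-1$.* For each near probe $x$ there is a fresh probe $y$, made no later, with $\|x'-y'\|_\infty\le4T^i\ell_i$. Since $(4T^i+1)\ell_i\le r_{i-1}$, the answer at $x$ is determined by $g_i$ and the $(i-1)$-probe at $y'$. A hit at $x$ implies a hit at $y'$. If $y$ is not inner, the opening observation shows that the probe at $y'$ has a known answer and does not hit.

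Condition on $g_i$, which is independent of the lower levels. We can then simulate the strategy with one $(i-1)$-probe for each inner fresh probe. Truncate this simulation before its $T^{i-1}$th probe. By induction it suffices to show that
$$\Pr\big(\text{there are at least }T^{i-1}\text{ inner fresh probes}\big)\le\delta^{1/4}.\tag{5.4}$$

*Counting fresh probes.* Now condition on the lower levels. Record a run as a word in $\{+,-,*\}$, where $*$ marks a near probe and $\pm$ records any other answer. After padding, there are at most $3^{T^i}$ words.

Fix a word and consider the following forced run. At a letter $\pm$ we supply the corresponding constant answer, whether or not it is true. At a letter $*$ we supply the true answer. This requires reading only the coefficients $\xi_{i,k}$ with $\|\ell_ik-x'\|_\infty\le2\ell_i$. We stop if the strategy is undefined.

Consider an inner $*$-probe $x$ of the forced run with $\|x'-y'\|_\infty>4\ell_i$ for all earlier $*$-probes $y$. None of the coefficients entering $g_i(x')$ has been read, and one of them has weight at least $2^{1-i}\alpha_i$. Given everything read so far, the probability that this probe is near is therefore at most
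$$\frac{4r_i}{2^{1-i}\alpha_i}=2^{i+1}\delta\le\delta^{1/2}.$$
If the true run has the chosen word, it coincides with the forced run and all its $*$-probes are near. A union bound over the words shows that the probability in (5.4) is at most
$$3^{T^i}\delta^{T^{i-1}/2}=\big(3^T\delta^{1/2}\big)^{T^{i-1}}\le\delta^{1/4}.\qquad\square$$

**Theorem 5.6.** *Let $\mathcal C\subset\mathbb R^n$ be a polytope with $0\in\operatorname{int}\mathcal C$, and let $\varepsilon>0$ be sufficiently small in terms of $\mathcal C$. Consider any algorithm, possibly randomized, that makes at most*
$$\big(2^{-n-6}\log(1/\varepsilon)\big)^n$$
*queries to the $\mathcal C$-oracle. There is a $C^\infty$ function $f\in\mathcal F_n$ for which, with probability at least $2/3$, all queried points and the output satisfy both $f(x)-\min f>\varepsilon$ and $\|\nabla f(x)\|>\varepsilon$.*

*Proof.* Define $\delta$ by $\varepsilon=\delta r_n^2=\delta^{10\cdot2^n-7}$, and count the output as one more query. Since $40\log3<64$, there are fewer than $T^n$ queries when $\varepsilon$ is small. Fix the random choices of the algorithm and take the random function of Lemma 5.4. Every query can be answered by an $n$-probe. By Lemma 5.5, the probability of a hit is at most $n\delta^{1/4}\le1/3$. Averaging over the choices of the algorithm yields one function with the required property. $\square$

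## 6. Examples

### 6.1. Polytopes and inexact directions

The two bounds together answer our question.

**Corollary 6.1.** *For every polytope $\mathcal C\subset\mathbb R^n$ with $0\in\operatorname{int}\mathcal C$,*
$$N_{\mathcal C}(\varepsilon)=\Theta(\log^n(1/\varepsilon))\qquad(\varepsilon\downarrow0).$$
*The same order of queries is necessary and sufficient to visit a point with $\|\nabla f\|\le\varepsilon$ for every $f\in\mathcal Q_n$. Randomization with success probability $2/3$ changes neither order.*

*Proof.* Combine Lemma 2.3 with Theorems 4.2, 4.3 and 5.6. $\square$

This covers the $\ell_1$ and $\ell_\infty$ balls, the two endpoints excluded from [4, Example 5.4]. For the $\ell_1$ ball, the oracle reports only which partial derivatives are largest in absolute value, together with their signs.

**Corollary 6.2.** *For fixed $n$ and $0<c<1$, the worst-case number of queries to a $c$-descent oracle needed to find an $\varepsilon$-minimizer of $f\in\mathcal F_n$ is $\Theta(\log^n(1/\varepsilon))$.*

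*Proof.* The upper bound is Theorem 4.3. For the lower bound, apply Lemma 2.3 and Theorem 5.6 to a polytope between $\overline B(0,c)$ and $\overline B(0,1)$. $\square$

Thus an arbitrarily small fixed error in the direction of the gradient already has the full cost.

### 6.2. Smooth bodies and cylinders

The intermediate exponents also occur. The upper bound in the last result combines standard methods, and its lower bound comes from Theorem 5.6.

**Theorem 6.3.** *Let $1\le m\le n$ and $k=n-m+1$. Let $\mathcal D\subset\mathbb R^k$ be compact and convex, with $0\in\operatorname{int}\mathcal D$ and with gauge differentiable away from $0$. For $\mathcal C=\mathcal D\times[-1,1]^{m-1}$ we have $N_{\mathcal C}(\varepsilon)=\Theta(\log^m(1/\varepsilon))$.*

*Proof.* For functions of the last $m$ variables alone, the signs of the partial derivatives determine $\mathcal S(x)$. The lower bound thus follows from Theorem 5.6 for the cube in $\mathbb R^m$.

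For the upper bound we work in $[-1,1]^n$, where $\|\nabla f\|\le2\sqrt n$. The oracle reveals the signs of the last $m-1$ partial derivatives. It also reveals whether the partial gradient in the first $k$ variables is zero. If it is not, its direction is minus the outer unit normal of $\mathcal D$ at an optimal point, as in [4, Corollary 5.3].

First fix the last $m-1$ variables. We query the center of gravity $y_i$ of the remaining part of $[-1,1]^k$ and cut with the normalized partial gradient $w_i$, stopping if the partial gradient is zero. By Grünbaum's theorem, [5], each cut removes at least a fraction $1/e$ of the volume. After $O(\log(1/\tau))$ cuts, no set $y+\tau([-1,1]^k-y)$ survives entirely. Hence
$$\min_i\langle w_i,y_i-y\rangle\le2\sqrt n\,\tau\qquad\text{for all }y\in[-1,1]^k.$$
As in [11], the minimax theorem gives convex weights $\lambda_i$ for which $\sum_i\lambda_i\langle w_i,y_i-y\rangle$ obeys the same bound for all such $y$. At a minimizer $y^*$ of the slice,
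$$0\le f(y_i)-f(y^*)\le2\sqrt n\,\langle w_i,y_i-y^*\rangle.$$
Thus $\sum_i\lambda_iy_i$ minimizes $f$ on the slice within $4n\tau$.

Now release the remaining variables one at a time. Suppose that, for each value $t$ of the next variable $x_j$, we can find a $\tau$-minimizer $x$ of the corresponding slice. Let $x^\circ$ be an exact minimizer and $\omega(t)$ the minimal value. Then $\partial_jf(x^\circ)$ is a subgradient of the convex function $\omega$ at $t$. The standard inequality for convex functions with $1$-Lipschitz gradient gives
$$\tfrac12\|\nabla f(x)-\nabla f(x^\circ)\|^2\le f(x)-f(x^\circ)-\langle\nabla f(x^\circ),x-x^\circ\rangle\le\tau.$$
Bisect $[-1,1]$ according to the sign of $\partial_jf(x)$ until an interval $[a,b]$ of length at most $\tau$ remains. Either $a=-1$ or $\omega$ has a subgradient at most $\sqrt{2\tau}$ at $a$, and symmetrically at $b$. Since $\omega$ is $2\sqrt n$-Lipschitz, $\omega(a)-\min\omega=O(\sqrt\tau)$.

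Each released variable therefore multiplies the cost by $O(\log(1/\tau))$ and replaces the accuracy $\tau$ by $O(\sqrt\tau)$. Starting with $\tau$ of order $\varepsilon^{2^{m-1}}$ gives the result. $\square$
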